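\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\DeclareMathOperator{\GIC}{GIC}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Cost of Tuning the Elastic Net by an Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caner and Kock prove an oracle inequality for the elastic net with non-random tuning parameters. For practical use they suggest the generalized information criterion (GIC), which charges $a_n/n$ for each selected variable. We determine how much of the inequality survives this choice when the $p$ basis functions are bounded and only a restricted eigenvalue condition is imposed.

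Consider quadratic loss, a fixed design, $p\ge n$, $a_n\ge3\log p$, and standardized sub-gaussian errors with average Fisher information at most $J^2$. If the candidates include a suitably tuned Lasso, the oracle bound grows by at most a factor of order $a_nJ$, also for non-linear targets. If $p\ge n^2$ and the candidates include the empty model, this factor is attained whenever the resulting bound is at most one. In particular, with standard normal errors, the usual GIC weight, $\log p\asymp n^a$ and $n^b$ relevant variables, the range of guaranteed consistency shrinks from $a+b<1$ to exactly $2a+b<1$.

For logistic loss we construct a fixed design with one relevant variable and oracle rate $\log(n)/n$. On it, every criterion that increases in the training loss and the model size is inconsistent when minimized over all tuning parameters.
\end{abstract}

\section{Introduction}
Theory for penalized estimators usually treats the tuning parameters as given. In applications they are chosen from the data, and in econometrics this is often done by an information criterion: one adds a multiple of the number of selected variables to the training loss and minimizes the sum. It is therefore important to know whether oracle inequalities extend to this choice.

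\cite{CK} study the elastic net of \cite{ZH} for convex loss functions and possibly non-linear targets. With bounded basis functions, a quadratic margin and a restricted eigenvalue bounded away from zero, their bound on the excess risk is of the order of an approximation error plus $s\log(p)/n$, where $s$ is the sparsity of the oracle. In their Section 5 they suggest tuning by the GIC of \cite{FT}. They note that its properties are unknown for non-linear targets, and their conclusion lists data-driven tuning as an open problem. We show that their inequality does not extend to GIC, even for linear targets, and for quadratic loss we find the exact order of the loss.

Most positive results on such criteria, for instance \cite{FT} and \cite{KKC}, concern recovery of a true model that is among the candidates. For the Lasso this essentially requires the irrepresentable condition of \cite{ZY}. \cite{FHS} study the efficiency of AIC-type tuning under misspecification with fewer variables than observations. The closest oracle inequality known to us is that of \cite{GHV} for the Lasso tuned by LinSelect, a related complexity penalty. Its remainder is multiplied by a largest sparse eigenvalue, which also enters the usual bounds on the size of the Lasso model \citep{BC}. With common factors in the covariates this eigenvalue is large. For homoscedastic Gaussian errors, \cite{BZ} and \cite{CLC} bound the model size by Stein's formula instead, at the cost of logarithmic factors. Our upper bound builds on their idea.

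On the negative side, \cite{HM} show that criteria based on the logarithm of the residual sum of squares can select an interpolating fit, and \cite{SCG} discuss shortcomings of AIC and BIC for support recovery. \cite{Bellec} and \cite{PM} give lower bounds for the Lasso itself. In our examples the estimator is not at fault: a non-random tuning parameter attains the oracle rate, and the criterion rejects it. We are not aware of earlier matching bounds for this phenomenon.

Our results are as follows. Items 1--4 concern quadratic loss.
\begin{enumerate}
\item For a fixed design with $p\ge n$, an arbitrary target and a weight $a_n\ge3\log p$, GIC loses at most a factor of order $a_nJ$, provided a suitably tuned Lasso is a candidate. Here $J^2$ bounds the average Fisher information of the sub-gaussian, possibly heteroscedastic, errors. No upper eigenvalue condition is used.
\item For $p\ge n^2$ and $s\log p=o(n)$ we give an i.i.d.\ design whose population Gram matrix has smallest eigenvalue bounded away from zero. On it, every elastic net fit that keeps more than half of the relevant variables has at least a constant times $\min\{Js\log p,\,n/\log p\}$ variables.
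\item On this design GIC has risk at least of order $\min\{1,\,a_nJs\log(p)/n\}$, if $a_n\ge 3\log p$ and the empty model is a candidate. Least squares refitting does not help. Thus the factor in item 1 is sharp.
\item In the setting of item 1, counting small coefficients fractionally reduces the factor to $a_n/\log p$, with no condition on the Fisher information.
\item For logistic loss we give a fixed design with $s=1$ and $p\le n^2$ on which every accurate fit has both a larger training loss and more variables than a certain inaccurate fit. No criterion that is increasing in these two quantities can prefer an accurate fit to that one. For criteria of GIC form with $a_n\ge7$ we also give an i.i.d.\ counterexample.
\end{enumerate}

Section \ref{setup} fixes the notation and Section \ref{upper} contains the upper bound. Section \ref{varsel} introduces the example for quadratic loss, and Section \ref{tuning} draws the consequences for tuning. Section \ref{logit} treats logistic loss. All proofs are in the appendix.

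\section{Setup and notation}\label{setup}
The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent. The basis functions satisfy $\|\psi_j\|_\infty\le1$ for $j=1,\dots,p$, and $p\ge n\ge2$. Put $f_\beta=\sum_j\beta_j\psi_j$, $S_\beta=\{j:\beta_j\ne0\}$ and $s_\beta=|S_\beta|$. The indices in $S_\beta$ are called active. The loss is quadratic or logistic,
\[
\rho_f(x,y)=\tfrac12(y-f(x))^2\qquad\text{or}\qquad \rho_f(x,y)=-yf(x)+\log(1+e^{f(x)}).
\]
Let $P_n\rho_f$ be its sample average and $P\rho_f=EP_n\rho_f$. The target $f^0$ is the regression function or the log-odds, respectively. The excess risk is $\Xi(f)=P\rho_f-P\rho_{f^0}$. A target is linear if $f^0=f_{\beta^0}$, and then $S^0=S_{\beta^0}$.

We identify a function with its vector of sample values when convenient. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, $\|u\|_n^2=\langle u,u\rangle_n$ and $\|f\|^2=n^{-1}\sum_iEf^2(X_i)$. The design is fixed if the $X_i$ are non-random, a case included in the framework of \cite{CK}. Then $\|f\|=\|f\|_n$, and for quadratic loss $\Xi(f)=\frac12\|f-f^0\|_n^2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

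\subsection{The elastic net and the criterion}
An \emph{elastic net solution} is any minimizer $\hat\beta$ over $\mathbb R^p$ of
\[
P_n\rho_{f_\beta}+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2
\]
for some $\lambda_1>0$ and $\lambda_2\ge0$. The Lasso is the case $\lambda_2=0$. Let $\hat f=f_{\hat\beta}$. The residual is $r=Y-\hat f$ for quadratic loss and $r=Y-e^{\hat f}/(1+e^{\hat f})$ for logistic loss. Solutions are characterized by
\begin{equation}\label{kkt}
\langle\psi_j,r\rangle_n=\lambda_1\zeta_j+2\lambda_2\hat\beta_j,\qquad |\zeta_j|\le1,\qquad \zeta_j=\sign(\hat\beta_j)\text{ if }\hat\beta_j\ne0 .
\end{equation}
Up to a term that does not depend on $\beta$, the criterion is
\[
\GIC(\beta)=2P_n\rho_{f_\beta}+\frac{a_n}{n}s_\beta .
\]
The weight in \cite{FT} and \cite{CK} is $a_n=\log(\log n)\log p$. We let $\mathcal B$ be a possibly data-dependent set of candidates, such as the solutions on a grid of tuning parameters. Then $\check\beta$ denotes any minimizer of GIC over $\mathcal B$, assumed to exist, and $\check f=f_{\check\beta}$.

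\subsection{Assumptions}
The adaptive restricted eigenvalue of \cite{CK}, at $\lambda_2=0$, is
\[
\phi^2(S)=\inf\Big\{\frac{\|f_\delta\|^2}{\|\delta_S\|_2^2}:\ \delta_S\ne0,\ \|\delta_{S^c}\|_1\le3\sqrt{|S|}\,\|\delta_S\|_2\Big\}.
\]
Their cone widens with $\lambda_2$. In all our examples $\|f_\delta\|^2\ge c\|\delta_{S^0}\|_2^2$ for \emph{every} $\delta$, so their condition holds for every $\lambda_2$.

For quadratic loss, write $Y_i=f^0(X_i)+\epsilon_i$ and define the oracle bound
\[
\Delta^*=\inf_{\beta\ne0}\Big\{\|f_\beta-f^0\|^2+\frac{s_\beta\log p}{n\,\phi^2(S_\beta)}\Big\}.
\]
Since $\phi\le1$, we have $n\Delta^*\ge\log p$. The upper bounds use the following conditions.

\medskip\noindent\textbf{Assumption 1.} \emph{The loss is quadratic, the design is fixed, and $Ee^{t\epsilon_i}\le e^{t^2/2}$ for all $i$ and all $t\in\mathbb R$.}

\medskip\noindent\textbf{Assumption 2.} \emph{Each $\epsilon_i$ has an absolutely continuous density $q_i$, and $n^{-1}\sum_i\int (q_i')^2/q_i\le J^2$ for some $J\ge1$.}

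\medskip
Assumption 1 says that the response has been divided by a known bound on the error scale. Standard normal errors have $J=1$. For $N(0,\sigma_i^2)$ errors with $\sigma_i\le1$ one can take $J^2=n^{-1}\sum_i\sigma_i^{-2}$.

Put $\lambda_0=4\sqrt{\log(p)/n}$. A \emph{benchmark Lasso} $\tilde\beta$ is a Lasso solution for a non-random $\lambda_1\in[8\lambda_0,16\lambda_0]$ whose active columns are linearly independent. Every sparsest solution has this property, so it is automatic when the solution is unique. Under Assumption 1, $\|f_{\tilde\beta}-f^0\|_n^2\le C\Delta^*$ with probability at least $1-2p^{-7}$; see Lemma \ref{lasso}.

\section{An Oracle Inequality}\label{upper}
\begin{thm}\label{T1}
Let Assumptions 1 and 2 hold, let $f^0$ be arbitrary, and let $\tilde\beta$ be a benchmark Lasso.

a) $Es_{\tilde\beta}\le CJn\Delta^*$.

b) If $\tilde\beta\in\mathcal B$ and $a_n\ge3\log p$, then for every $t\ge1$, with probability at least $1-1/t-C/p$,
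\[
\|\check f-f^0\|_n^2\le Ct\,a_nJ\,\Delta^* .
\]
\end{thm}

We add three remarks.

1. For an $s$-sparse linear target with $\phi(S^0)\ge c$, the two bounds are of order $Js\log p$ and $a_nJs\log(p)/n$. For homoscedastic Gaussian errors and a linear target, a bound of the type in a) is due to \cite{BZ}.

2. The other candidates are arbitrary. The proof of b) uses only $\GIC(\check\beta)\le\GIC(\tilde\beta)$, so it also applies when $\tilde\beta$ is replaced in $\mathcal B$ by its least squares refit.

3. The bound gets worse when some observations become more precise. The reason is that noise breaks near-ties among correlated variables. With less noise, the Lasso spreads a small amount of $\ell_1$ mass over more of them. This hardly affects the fit, but GIC pays for each variable. The next two sections show that the effect is real.

\section{Variable Selection}\label{varsel}
Consider sequences with
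\begin{equation}\label{regime}
p\ge n^2,\qquad s\ge1,\qquad s\log p=o(n),\qquad J\ge1 .
\end{equation}
Let $S^0=\{1,\dots,s\}$ and split the other indices into sets $S^1,S^2$, each of size at least $p/3$. Let $X=(G,U)$, where the group label $G$ is uniform on $\{1,2,3,4\}$ and $U$ is independent of $G$ and uniform on $[-1,1]^p$. For any $\kappa\in[1/2,1]$ define $\psi_j=\chi_j/4$, where
\begin{equation}\label{design}
\chi_j(X)=\begin{cases}
U_j1_{\{G=1\}},& j\in S^0,\\[2pt]
\dfrac4s\displaystyle\sum_{l\in S^0}\chi_l(X)+\dfrac1{\sqrt s}1_{\{G=2\}}+\kappa U_j1_{\{G=3\}},& j\in S^1,\\[2pt]
U_j1_{\{G=4\}},& j\in S^2 .
\end{cases}
\end{equation}
The sample is i.i.d.\ with
\begin{equation}\label{model}
Y=\theta\sum_{j\in S^0}\chi_j(X)+\sigma_G\varepsilon,\qquad \sigma_1=\sigma_2=\sigma_4=1,\quad\sigma_3=1/J,
\end{equation}
where $\theta>0$ and $\varepsilon$ is standard normal and independent of $X$. Conditionally on the covariates, Assumptions 1 and 2 hold. For $J=1$ the errors are homoscedastic. For $s\ge26$, the choice $\kappa^2=1-19/s$ gives all basis functions the same second moment.

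\begin{thm}\label{T2}
Consider quadratic loss and \eqref{regime}--\eqref{model}, with $n\theta^2/\log p\to\infty$.

a) For all $\delta$, $\|f_\delta\|^2\ge c\|\delta\|_2^2$. With probability tending to one, $\|f_\delta\|_n^2\ge c\|\delta_{S^0}\|_2^2$ for all $\delta$.

b) There is an absolute constant $c_1>0$ such that, with
\[
k=\big\lfloor c_1\min\{Js\log p,\ n/\log p\}\big\rfloor ,
\]
the following holds with probability tending to one. Simultaneously for all $\lambda_1>0$ and $\lambda_2\ge0$, every elastic net solution with $s_{\hat\beta}\le k$ satisfies $|S_{\hat\beta}\cap S^0|\le s/2$.
\end{thm}

The signal $\theta$ may be arbitrarily strong. By a) and Lemma \ref{lasso}, the benchmark Lasso keeps more than half of the relevant variables with probability tending to one. It therefore has more than $k$ variables, and Theorem \ref{T1} a) is sharp when $Js\log^2p\le n$.

Two ingredients of the example are familiar. The variables in $S^1$ are proxies that violate the irrepresentable condition \citep{ZY}. Those in $S^2$ are pure noise and rule out small $\lambda_1$, much as in the noise barrier of \cite{Bellec}. Together they force the proxies to carry $\ell_1$ mass at least of order $s\sqrt{\log(p)/n}$ in any sparse fit that keeps the signal. The main step, Lemma \ref{block}, shows that $k$ proxies can carry mass at most of order $k/(J\sqrt{n\log p})$, whatever the tuning parameters.

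\section{Tuning Parameter Selection}\label{tuning}
\begin{thm}\label{T3}
Consider quadratic loss and \eqref{regime}--\eqref{model}, and let $a_n\ge3\log p$. One can choose $\theta$, with $\|f^0\|\le1$, so that the following holds with probability tending to one. Whenever $0\in\mathcal B$ and each member of $\mathcal B$ has the same support as some elastic net solution,
\[
\min\big\{\|\check f-f^0\|_n^2,\ \|\check f-f^0\|^2\big\}\ \ge\ c\min\Big\{1,\ a_nJ\,\frac{s\log p}{n}\Big\}.
\]
\end{thm}

Conditionally on the covariates, $\Delta^*\le Cs\log(p)/n$ with probability tending to one. Hence the factor $a_nJ$ in Theorem \ref{T1} cannot be reduced in the range $a_nJs\log p\le n$. The condition $0\in\mathcal B$ holds for the customary grids, which start at the empty model. Since only supports are restricted, the theorem also covers rescaled and refitted estimators.

\cite{CK} express their asymptotic results in terms of exponents $a,b$ with $\log p\asymp n^a$ and $s\asymp n^b$. The oracle rate $s\log(p)/n$ tends to zero when $a+b<1$.

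\begin{corollary}\label{C1}
Let $\log p\asymp n^a$ and $s\asymp n^b$, where $a>0$, $b\ge0$ and $a+b<1$. Consider quadratic loss, standard normal errors and $a_n=\log(\log n)\log p$. Let $\mathcal B$ consist of elastic net solutions and contain $0$ and a benchmark Lasso. Then $\Xi(\check f)\to0$ in probability, for all sequences of fixed designs and $s$-sparse linear targets with $\phi(S^0)$ bounded away from zero, if and only if $2a+b<1$.
\end{corollary}

The loss comes from the way variables are counted. Put
\[
\vartheta=\sqrt{\frac{a_n}{20n}},\qquad \bar s_\beta=\sum_{j=1}^p\min\{1,|\beta_j|/\vartheta\}.
\]
This is the capped $\ell_1$ measure of sparsity, studied as a penalty by \cite{ZZ} among others.

\begin{thm}\label{T4}
Let Assumption 1 hold, let $f^0$ be arbitrary, let $a_n\ge3\log p$, and let $\mathcal B$ contain a benchmark Lasso. With probability at least $1-C/p$, every minimizer $\bar\beta$ of $2P_n\rho_{f_\beta}+a_n\bar s_\beta/n$ over $\mathcal B$ satisfies
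\[
\|f_{\bar\beta}-f^0\|_n^2\le C\frac{a_n}{\log p}\,\Delta^* .
\]
\end{thm}

For $a_n=3\log p$ this recovers the oracle inequality up to a constant. The proof uses Maurey's random sparsification \citep{Pisier}.

\section{Logistic Regression}\label{logit}
Theorem \ref{T1} relies on the errors having smooth densities. A binary response produces exact ties, and the failure can then be complete. In both examples below the target is $1$-sparse and bounded, $\phi(S^0)\ge c$, and $p$ is polynomial in $n$. The logistic loss is Lipschitz and has a quadratic margin near a bounded target. Corollary 2 of \cite{CK} therefore gives $\Xi(\hat f)=O_p(\log(n)/n)$ for suitable non-random tuning parameters.

\begin{thm}\label{T5}
There is an absolute constant $c_0>0$ and, for all large $n$, a fixed-design logistic model with $n\le p\le n^2$, $f^0=2\psi_1$, $\|f^0\|_\infty=1$ and $\|f_\delta\|^2\ge c\delta_1^2$ for all $\delta$, such that the following holds with probability tending to one. Let $\hat\beta$ be any elastic net solution with $\Xi(\hat f)\le c_0$. Then

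a) $s_{\hat\beta}\ge2\lfloor n/6\rfloor$, and $\GIC(\hat\beta)>\GIC(0)$ for every $a_n\ge2$;

b) every Lasso solution $\beta^\dagger$ with $\frac1{16n}\le\lambda_1\le\frac1{8n}$ satisfies
\[
P_n\rho_{f_{\beta^\dagger}}<P_n\rho_{\hat f}\qquad\text{and}\qquad s_{\beta^\dagger}<s_{\hat\beta}.
\]
\end{thm}

By a), AIC, BIC and GIC all select a fit with excess risk above $c_0$ on any grid that contains the empty model. Part b) rules out recalibration. Let $F$ be any function, even a data-dependent one, with $F(u,k)<F(u',k')$ whenever $u<u'$ and $k<k'$. Then every minimizer of $F(P_n\rho_{f_\beta},s_\beta)$ over a set of elastic net solutions containing some $\beta^\dagger$ has excess risk above $c_0$.

The failure of GIC also occurs under random sampling.

\begin{thm}\label{T6}
For all large $n$ there is a logistic model with an i.i.d.\ sample, $p\le n^4$, $f^0=2\psi_1$, $\|f^0\|_\infty=1$ and $\|f_\delta\|^2\ge c\delta_1^2$ for all $\delta$, with the following property. With probability tending to one, $\Xi(\check f)\ge c$ for every $a_n\ge7$ and every set $\mathcal B$ of elastic net solutions containing $0$.
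\end{thm}

\section{Conclusion}
A restricted eigenvalue condition controls the risk of the elastic net much better than it controls the number of selected variables. An information criterion turns this gap into estimation error. For quadratic loss and $a_n\ge3\log p$, the worst-case factor is of order $a_nJ$ in the range covered by Theorems \ref{T1} and \ref{T3}. For logistic loss there is a design on which no criterion increasing in training loss and model size is consistent when minimized over all tuning parameters.

Some cases remain open. Our upper bounds concern fixed designs, and for quadratic loss we do not treat weights below $3\log p$. The logistic examples use highly collinear irrelevant variables, and we do not know the worst case when the smallest eigenvalue of the whole Gram matrix is bounded away from zero. The lower bounds do not apply to cross-validation or to thresholded estimators.

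\section*{Appendix}
Let $\Psi=(\psi_j(X_i))$ be the $n\times p$ design matrix, and put
\[
Q(\beta)=\|f_\beta-f^0\|_n^2+a_n(s_\beta+1)/n .
\]
The first two lemmas are standard; see \cite{BM} and \cite{BRT} for the methods. We include their short proofs.

\begin{lemma}\label{select}
Let Assumption 1 hold and $a_n\ge3\log p$. With probability at least $1-75/p$,
\begin{equation}\label{unif}
2|\langle\epsilon,f_\beta-f^0\rangle_n|\le0.93\,Q(\beta)\qquad\text{for all }\beta .
\end{equation}
On this event, $\GIC(\beta)\le\GIC(\gamma)$ implies $Q(\beta)\le28\,Q(\gamma)$.
\end{lemma}
\begin{proof}
For $|S|=k$, let $\Pi_S$ be the orthogonal projection onto the span of $f^0$ and $\{\psi_j\}_{j\in S}$. With an independent standard normal vector $\xi$,
\[
Ee^{0.45\|\Pi_S\epsilon\|_2^2}=Ee^{\sqrt{0.9}\,\epsilon'\Pi_S\xi}\le Ee^{0.45\|\Pi_S\xi\|_2^2}\le10^{(k+1)/2}.
\]
Hence $\|\Pi_S\epsilon\|_2^2\le2.5(|S|+1)\log p$ for all $S$, except with probability at most
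\[
\sum_{k\ge0}\frac{p^k}{k!}\big(\sqrt{10}\,p^{-9/8}\big)^{k+1}\le\frac{75}p .
\]
For $h=f_\beta-f^0$ we have $2|\langle\epsilon,h\rangle_n|\le0.9\|h\|_n^2+\|\Pi_{S_\beta}\epsilon\|_2^2/(0.9n)$, which gives \eqref{unif}. The last claim follows from
\[
\GIC(\beta)=\|\epsilon\|_n^2-a_n/n+Q(\beta)-2\langle\epsilon,f_\beta-f^0\rangle_n
\]
and $1.93/0.07<28$.
\end{proof}

We may assume $\Delta^*<\infty$. Fix $\beta^*\ne0$ at which the expression defining $\Delta^*$ is at most $2\Delta^*$. Let $\tau=\{\|\Psi'\epsilon\|_\infty\le n\lambda_0\}$.

\begin{lemma}\label{lasso}
Under Assumption 1, $P(\tau^c)\le2p^{-7}$. On $\tau$, a benchmark Lasso satisfies
\[
\|f_{\tilde\beta}-f^0\|_n^2+\lambda_0\|\tilde\beta-\beta^*\|_1\le C\Delta^* .
\]
\end{lemma}
\begin{proof}
A union bound gives $P(\tau^c)\le2pe^{-n\lambda_0^2/2}=2p^{-7}$. Let $\delta=\tilde\beta-\beta^*$, $S=S_{\beta^*}$, $e=\|f_{\tilde\beta}-f^0\|_n$ and $e_*=\|f_{\beta^*}-f^0\|_n$. Comparing the objective at $\tilde\beta$ and $\beta^*$, and using $\lambda_0\le\lambda_1/8$, we get on $\tau$
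\[
4e^2+7\lambda_1\|\delta_{S^c}\|_1\le4e_*^2+9\lambda_1\|\delta_S\|_1 .
\]
If $\lambda_1\|\delta_S\|_1\le e_*^2$, the claim follows. Otherwise the right side is at most $13\lambda_1\|\delta_S\|_1$, so $\delta$ lies in the cone defining $\phi(S)$. Then
\[
4e^2+7\lambda_1\|\delta\|_1\le20\lambda_1\|\delta_S\|_1\le\frac{20\lambda_1\sqrt{|S|}}{\phi(S)}(e+e_*)\le e^2+e_*^2+\frac{200\lambda_1^2|S|}{\phi^2(S)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\textbf{Step 1.} We bound the model size by a divergence, as in \cite{ZHT} and \cite{TT}. Let $m(\epsilon)=\Psi\tilde\beta$. By \eqref{kkt}, $Y-m$ is the Euclidean projection of $Y$ onto $\{u:\|\Psi'u\|_\infty\le n\lambda_1\}$. Thus $m$ is monotone and $1$-Lipschitz. Its Jacobian $D$ exists almost everywhere, hence almost surely, and $v'Dv\ge0$ for all $v$.

If $v$ is small and supported on $S_{\tilde\beta}$, then $\tilde\beta+v$ satisfies \eqref{kkt} for the response $Y+\Psi v$. So $D$ acts as the identity on the span of the active columns, which has dimension $s_{\tilde\beta}$. Therefore $s_{\tilde\beta}\le\operatorname{tr}D=\dv m$.

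\textbf{Step 2.} Let $\ell_i=-q_i'(\epsilon_i)/q_i(\epsilon_i)$. These variables are independent and centered, and $E\|\ell\|_2^2\le nJ^2$. We may integrate by parts in each coordinate, because $m$ is Lipschitz and $\ell,\epsilon$ are square integrable. This gives
\[
Es_{\tilde\beta}\le E\dv m=E\,\ell'(m-\Psi\beta^*).
\]
Since the entries of $\Psi$ are bounded by one, symmetrization and the maximal inequality for Rademacher sums yield
\[
E\|\Psi'\ell\|_\infty\le2\sqrt{2\log(2p)}\,E\|\ell\|_2\le CJn\lambda_0 .
\]
By Lemma \ref{lasso}, the contribution of $\tau$ is at most $E\|\Psi'\ell\|_\infty\cdot C\Delta^*/\lambda_0\le CJn\Delta^*$.

The value $\epsilon=0$ satisfies the inequality defining $\tau$. Hence $\|m(\epsilon)-\Psi\beta^*\|_2\le\|\epsilon\|_2+C\sqrt{n\Delta^*}$ for every $\epsilon$. By H\"older's inequality with exponents $2,4,4$, the contribution of $\tau^c$ is at most
\[
CJ\sqrt n\,\big(\sqrt n+\sqrt{n\Delta^*}\big)p^{-7/4}\le CJn\Delta^*,
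\]
where we used $p\ge n$ and $n\Delta^*\ge\log p$. This proves a).

\textbf{Step 3.} By Markov's inequality, $s_{\tilde\beta}\le CtJn\Delta^*$ with probability at least $1-1/t$. On this event and those of Lemmas \ref{select} and \ref{lasso},
\[
\|\check f-f^0\|_n^2\le Q(\check\beta)\le28Q(\tilde\beta)\le Cta_nJ\Delta^* .\qedhere
\]
\end{proof}

We shall use the restricted isometry theorem \citep[Theorem 9.2]{FR} in the following form. Let $Z$ be $N\times m$ with independent entries uniform on $[-1,1]$, and let $\delta,\pi\in(0,1)$. If
\begin{equation}\label{rip}
N\ge C\delta^{-2}\big(q\log(em/q)+\log(2/\pi)\big),
\end{equation}
then with probability at least $1-\pi$ every $q\times q$ principal submatrix of $3Z'Z/N$ is within $\delta$ of the identity in operator norm.

\begin{lemma}\label{block}
There is an absolute constant $c_2>0$ with the following property. Let $N,m,k\to\infty$ with $k\le\sqrt m$ and $k\log m\le c_2N$. Let $Z$ be as above, and let $y\sim N(0,\sigma^2I_N)$ be independent of $Z$, with $\sigma>0$. With probability tending to one, the following holds for every $\gamma\in\mathbb R^m$ with $s_\gamma\le k$ and all real $h_-\le h_+$. If $u=Z'(y-Z\gamma)/N$ satisfies
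\begin{equation}\label{order}
u_j\ge h_+\ \text{ if }\gamma_j>0,\qquad u_j\le h_-\ \text{ if }\gamma_j<0,\qquad h_-\le u_j\le h_+\ \text{ if }\gamma_j=0,
\end{equation}
then
\[
\|\gamma\|_1\le\frac{Ck\sigma}{\sqrt{N\log m}}\qquad\text{and}\qquad h_+\ge c\,\sigma\sqrt{\frac{\log m}N}.
\]
\end{lemma}
\begin{proof}
By scaling, take $\sigma=1$. With probability tending to one, $\|y\|_2^2\le2N$ and at least $N/2$ coordinates have $|y_i|\ge1/2$. Condition on such a $y$. The coordinates of $\xi=Z'y/N$ are then i.i.d., continuous and symmetric. Let $\bar F(x)=P(\xi_1>x)$ and define $t>0$ by $\bar F(t)=4k/m$.

\textbf{Step 1.} We show that
\begin{equation}\label{tb}
c\sqrt{\log(m)/N}\le t\le2\sqrt{\log(m)/N}.
\end{equation}
The upper bound follows from Hoeffding's inequality $\bar F(x)\le e^{-Nx^2/4}$. For the lower bound, partition the coordinates into $L=\lfloor(\log m)/10\rfloor$ blocks, each with at least $N/(4L)$ indices for which $|y_i|\ge1/2$. The sum of $Z_{i1}y_i$ over a block is symmetric, has variance at least $N/(48L)$, and has kurtosis at most $3$. By the Paley--Zygmund inequality, it exceeds half its standard deviation with probability at least $3/32$. The blocks are independent, so for large $m$
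\[
\bar F\big(c\sqrt{L/N}\big)\ge(3/32)^L\ge m^{-1/4}>4k/m .
\]

\textbf{Step 2.} The largest $\xi_j$ lie close together. As a linear image of the uniform law on a cube, $\xi_1$ is log-concave, and so is $\bar F$. Since $\bar F(0)=1/2$, for $x\ge0$
\[
\bar F(t+x)\le\frac{4k}m\,e^{-x/w},\qquad w:=\frac t{\log(m/(8k))}\le\frac C{\sqrt{N\log m}} .
\]
Thus $\sum_j(|\xi_j|-t)_+^2$ has mean at most $16kw^2$ and variance at most $192kw^4$. Each of the sets $I_\pm=\{j:\pm\xi_j\ge t\}$ has a binomial size with mean $4k$. By Chebyshev's inequality, with probability at least $1-C/k$,
\begin{equation}\label{over}
\sum_j(|\xi_j|-t)_+^2\le25kw^2,\qquad |I_+|\ge2k,\qquad|I_-|\ge2k .
\end{equation}
Put $\Gamma=3Z'Z/N$. For small $c_2$, \eqref{rip} shows that with probability tending to one all $2k\times2k$ principal submatrices of $\Gamma$ are within $1/4$ of the identity. We work on these events.

\textbf{Step 3.} Let $\gamma$ satisfy \eqref{order}. Form $\gamma^\circ$ by moving its positive entries to distinct inactive indices in $I_+$, and its negative entries to distinct inactive indices in $I_-$. By \eqref{order}, $u'\gamma\ge u'\gamma^\circ$. The two vectors have disjoint supports and equal norms, and $u=\xi-\Gamma\gamma/3$. Hence
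\[
\tfrac16\|\gamma\|_2^2\le\tfrac13(\gamma-\gamma^\circ)'\Gamma\gamma\le\xi'(\gamma-\gamma^\circ)\le\sum_j|\gamma_j|(|\xi_j|-t)\le5w\sqrt k\,\|\gamma\|_2 .
\]
So $\|\gamma\|_2\le30w\sqrt k$ and $\|\gamma\|_1\le30wk$, which is the first claim.

Finally, average $u_j\le h_+$ over $k$ inactive indices in $I_+$. This gives
\[
h_+\ge t-\frac{\|\gamma\|_2}{12\sqrt k}\ge t-\tfrac52w\ge\frac t2
\]
for large $m$. The second claim follows from \eqref{tb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Multiplying all basis functions by a common constant only rescales the coefficients and relabels the tuning parameters. In this proof and the next we therefore use the $\chi_j$ as basis functions. Write $S=S^0$, so that $\beta^0_S=\theta\one$.

Let $N_1,\dots,N_4$ be the group sizes. With probability tending to one they lie in $[n/5,n/3]$. Let $W$ be the $n\times s$ matrix with columns $\chi_j$, $j\in S$. By \eqref{rip} with $q=m=s$, by $N_1/n\to1/4$, and by second moment bounds,
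\begin{equation}\label{events}
\begin{gathered}
\|W'W/n-I/12\|_{\rm op}=o_p(1),\qquad\|W'\epsilon/n\|_2=o_p(\theta\sqrt s),\\
\langle1_{\{G=2\}},\epsilon\rangle_n=o_p\big(\sqrt{\log(p)/n}\big).
\end{gathered}
\end{equation}

\textbf{Step 1.} For $\delta\in\mathbb R^p$ put $T=\sum_{j\in S^1}\delta_j$ and $v=\delta_S+(4T/s)\one$. Then
\[
\|f_\delta\|^2=\frac{\|v\|_2^2}{12}+\frac{T^2}{4s}+\frac{\kappa^2\|\delta_{S^1}\|_2^2+\|\delta_{S^2}\|_2^2}{12},\qquad \|\delta_S\|_2^2\le2\|v\|_2^2+\frac{32T^2}s .
\]
Hence $\|f_\delta\|^2\ge\|\delta\|_2^2/128$. Similarly, with probability tending to one, for all $\delta$,
\[
\|f_\delta\|_n^2\ge\|v\|_2^2/13+T^2/(5s)\ge\|\delta_S\|_2^2/160 .
\]
This proves a).

\textbf{Step 2.} For small $c_1$, Lemma \ref{block} applies, conditionally on the labels, to group 3 with the columns $S^1$ and to group 4 with the columns $S^2$. We work on the resulting events and on an event where the terms in \eqref{events} are bounded by deterministic sequences of the stated order. All estimates below are then uniform over solutions.

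Let $\hat\beta$ be a solution with $s_{\hat\beta}\le k$. Put $g_j=\langle\chi_j,r\rangle_n$ and $T=\sum_{j\in S^1}\hat\beta_j$. In group 4, \eqref{kkt} gives \eqref{order} with $\gamma=\hat\beta_{S^2}$ and $h_\pm=\pm n\lambda_1/N_4$. Therefore
\begin{equation}\label{lamlow}
\lambda_1\ge c\sqrt{\log(p)/n}.
\end{equation}
In group 3 take $\gamma=\kappa\hat\beta_{S^1}$. For $j\in S^1$ we have $g_j=\alpha+\kappa N_3u_j/n$, where
\[
\alpha=\frac4s\sum_{l\in S}g_l+\frac1{\sqrt s}\langle1_{\{G=2\}},\epsilon\rangle_n-\frac{N_2T}{ns}.
\]
So \eqref{order} holds with $h_\pm=n(\pm\lambda_1-\alpha)/(\kappa N_3)$. The lemma, with $\sigma=1/J$, yields
\begin{equation}\label{mass}
\alpha<\lambda_1,\qquad\frac{|T|}s\le\frac{Ck}{Js\sqrt{n\log p}}\le Cc_1\sqrt{\frac{\log p}n}.
\end{equation}
The constants $c$ and $C$ in \eqref{lamlow} and \eqref{mass} do not depend on $c_1$. For small $c_1$ and large $n$, each of the last two terms of $\alpha$ is therefore at most $\lambda_1/2$ in absolute value. We conclude that
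\begin{equation}\label{avg}
\frac1s\sum_{l\in S}g_l<\frac{\lambda_1}2 .
\end{equation}

\textbf{Step 3.} In group 1,
\[
g_S=\frac{W'W}n\Big(\big(\theta-\tfrac{4T}s\big)\one-\hat\beta_S\Big)+\frac{W'\epsilon}n ,
\]
and $|T|/s=o(\theta)$ by \eqref{mass}. Since $\hat\beta_S'g_S\ge0$ by \eqref{kkt}, it follows from \eqref{events} that $\|\hat\beta_S\|_2\le2\theta\sqrt s$. Put $x=g_S+\hat\beta_S/12$ and $x_0=\theta/12$. Then $\|x-x_0\one\|_2=o(x_0\sqrt s)$. So all but a vanishing fraction of the $x_l$ lie in $[0.9x_0,1.1x_0]$, and their average is at least $0.9x_0$.

By \eqref{kkt}, $x_l=\lambda_1\zeta_l+(2\lambda_2+1/12)\hat\beta_l$. Hence $\lambda_1\zeta_l$ is the truncation of $x_l$ to $[-\lambda_1,\lambda_1]$, the index $l$ is active exactly when $|x_l|>\lambda_1$, and
\[
g_l=(1-\omega)\lambda_1\zeta_l+\omega x_l,\qquad\omega=\frac{2\lambda_2}{2\lambda_2+1/12}\in[0,1).
\]
Suppose that more than half of $S$ is active. Then $\lambda_1<1.1x_0$. The averages over $S$ of both $\lambda_1\zeta_l$ and $x_l$ are consequently at least $(9/11-o(1))\lambda_1$. This contradicts \eqref{avg} and proves b).
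\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
With $k$ from Theorem \ref{T2}, choose $s\theta^2=\min\{1,a_nk/n\}/56$. Since $a_n\ge3\log p$,
\[
s\theta^2\ge c\min\{1,\ a_nJs\log(p)/n\}.
\]
By \eqref{regime}, this implies $n\theta^2/\log p\to\infty$, so Theorem \ref{T2} applies. Also $\|f^0\|^2=s\theta^2/12\le1$, and $\|f^0\|_n^2\le s\theta^2$ with probability tending to one. Apply Lemma \ref{select} conditionally on the covariates. As $0\in\mathcal B$,
\[
s_{\check\beta}\le\frac n{a_n}Q(\check\beta)\le\frac{28n}{a_n}Q(0)\le\frac k2+28\le k
\]
for large $n$. By Theorem \ref{T2} b), at least half of the coordinates of $\check\beta_S$ vanish. Thus $\|\check\beta_S-\beta_S^0\|_2^2\ge s\theta^2/2$, and Theorem \ref{T2} a) gives both bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
For large $n$ we have $a_n\ge3\log p$ and $p\ge n^2$. Moreover $a_ns\log(p)/n\asymp n^{2a+b-1}\log\log n$. If $2a+b<1$, apply Theorem \ref{T1} with $J=1$ and $t\to\infty$ slowly. Otherwise apply Theorem \ref{T3} with $J=1$. By Fubini's theorem, there are realizations of the covariates that satisfy the empirical inequality in Theorem \ref{T2} a), and given which $\|\check f-f^0\|_n^2\ge c$ with probability tending to one. Take these as the fixed designs.
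\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Define $\bar Q$ as $Q$, with $\bar s_\beta$ in place of $s_\beta$. Work on the events of Lemmas \ref{select} and \ref{lasso}. Given $\beta$, form a random vector $\beta^\circ$ as follows. Keep the coordinates with $|\beta_j|\ge\vartheta$. Replace each other coordinate, independently, by $\vartheta\sign(\beta_j)$ with probability $|\beta_j|/\vartheta$ and by $0$ otherwise. With $E^\circ$ denoting expectation over this randomization,
\[
E^\circ\beta^\circ=\beta,\qquad E^\circ s_{\beta^\circ}=\bar s_\beta,\qquad E^\circ\|f_{\beta^\circ}-f_\beta\|_n^2\le\vartheta^2\bar s_\beta .
\]
Hence $E^\circ Q(\beta^\circ)\le1.05\,\bar Q(\beta)$. Averaging \eqref{unif} gives $2|\langle\epsilon,f_\beta-f^0\rangle_n|\le0.98\,\bar Q(\beta)$ for all $\beta$. As in Lemma \ref{select}, $\bar Q(\bar\beta)\le C\bar Q(\tilde\beta)$. Finally, by Lemma \ref{lasso} and $\vartheta\ge c\lambda_0$,
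\[
\bar s_{\tilde\beta}+1\le s_{\beta^*}+1+\|\tilde\beta-\beta^*\|_1/\vartheta\le Cn\Delta^*/\log p .
\]
Thus $\bar Q(\tilde\beta)\le Ca_n\Delta^*/\log p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
\textbf{Step 1.} \emph{The design.} Let $X_i=i$, $N=\lfloor n/6\rfloor$ and $d=\lfloor\frac12\log_2n\rfloor$. Partition the observations into sets $A_1,A_2,K_1,\dots,K_d,D,B$ and $\{o\}$, with
\[
|A_2|=|D|=N,\qquad|K_l|=\lfloor N/d\rfloor,\qquad|B|=2N .
\]
Then $|A_1|=N+O(d)$. Fix $i_0\in D$ and let $e_i$ be the indicator of $\{i\}$. For $z\in\{-1,1\}^d$ put $V_z=1_{A_1}+1_{A_2}+\sum_lz_l1_{K_l}$. The basis consists of $\psi_1=\frac121_{A_1}$, the dummies $e_i$ for $i\in D$, and the following proxies, for all $z$ and all choices of signs:
\[
\text{type I: }\ V_z+\tfrac1{10}(\pm e_{i_0}\pm e_i),\ \ i\in B;\qquad\quad\text{type II: }\ V_z\pm\tfrac3{20}e_o .
\]
So $p=1+N+2^d(8N+2)\in[n,n^2]$ for large $n$. The target is $f^0=1_{A_1}$. If $T$ is the sum of the proxy coordinates of $\delta$, then $f_\delta$ equals $\delta_1/2+T$ on $A_1$ and $T$ on $A_2$. Hence $\|f_\delta\|^2\ge\delta_1^2/56$.

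Put $\eta_i=2Y_i-1$. We work on the event that
\begin{equation}\label{cube}
\sum_{l=1}^d\Big|\sum_{i\in K_l}\eta_i\Big|>\Big|\sum_{i\in A_2}\eta_i\Big|
\end{equation}
and that the average of $Y_i$ over each of $A_2,K_1,\dots,K_d$ lies in $[0.49,0.51]$. The left side of \eqref{cube} has mean at least $c\sqrt{nd}$ and variance at most $n$, while the right side is $O_p(\sqrt n)$. Together with Hoeffding's inequality, this shows that the event has probability tending to one.

The total loss is $L(f)=nP_n\rho_f=\sum_i\log(1+e^{-\eta_if_i})$. The residual $r_i$ has sign $\eta_i$, and $|r_i|=1/(1+e^{\eta_i\hat f_i})$. Since $\|f^0\|_\infty=1$, we have $\Xi(f^0+h)\ge cn^{-1}\sum_i\min\{h_i^2,|h_i|\}$. We can therefore fix $c_0$ so that $\Xi(\hat f)\le c_0$ implies
\begin{equation}\label{acc}
\sum_i|\hat f_i-f_i^0|\le N/10 .
\end{equation}

For a solution, write $\mu=n\lambda_1$, $g(v)=\sum_iv_ir_i$ and
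\[
M=\max_z|g(V_z)|=|g(1_{A_1}+1_{A_2})|+\sum_l|g(1_{K_l})| .
\]
The largest values of $|g|$ over the two types of proxies are
\[
M_{\rm I}=M+\tfrac1{10}\big(|r_{i_0}|+\max_{i\in B}|r_i|\big),\qquad M_{\rm II}=M+\tfrac3{20}|r_o| .
\]
By \eqref{kkt}, active functions have $|g|\ge\mu$ and inactive ones have $|g|\le\mu$. For $i\in B\cup\{o\}$, changing the sign of coordinate $i$ permutes the basis. One can thus reverse $\hat f_i$ without changing the other fitted values or the penalty. By optimality, $\eta_i\hat f_i\ge0$, that is,
\begin{equation}\label{half}
|r_i|\le1/2\qquad\text{for }i\in B\cup\{o\}.
\end{equation}

\textbf{Step 2.} \emph{A solution satisfying \eqref{acc} has an active proxy of type I.} Suppose not. Then $M_{\rm I}\le\mu$ and $|r_i|=1/2$ on $B$. The values $\eta_i\hat f_i$, $i\in D$, solve the same strictly convex scalar problem, so they are equal. By \eqref{acc} they are at most $1/10$, and hence $|r_{i_0}|>1/4$. With \eqref{half},
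\[
M_{\rm II}\le M+\tfrac3{40}<M_{\rm I}\le\mu .
\]
So no proxy is active at all. Then $r_i=\eta_i/2$ on $A_2$ and on every $K_l$. Moreover \eqref{acc} forces $\hat\beta_1>0$, whence $g(1_{A_1})=2g(\psi_1)\ge2\mu$. By \eqref{cube}, $M>2\mu$, a contradiction.

\textbf{Step 3.} \emph{If one proxy of type I is active, then at least $|B|$ are.} Let the active proxy involve $i\in B$, and take any $i'\in B$. The linear map that exchanges $\eta_if_i$ and $\eta_{i'}f_{i'}$ preserves $L$ and permutes the basis.

If $\lambda_2>0$, the solution is unique and hence invariant under this permutation. So a proxy involving $i'$ is active.

If $\lambda_2=0$, every active $\psi_j$ has $\sign(\hat\beta_j)g(\psi_j)=\mu$, and no basis function has $|g|>\mu$. Each active proxy involving $i$ must then contribute to $\hat f_i$ with the sign of $r_i$, since otherwise reversing its $e_i$ term would give $|g|>\mu$. Thus $\hat f_i\ne0$. The fitted values are unique because $L$ is strictly convex, so they are invariant and $\hat f_{i'}\ne0$. Again a proxy involving $i'$ is active.

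Each proxy involves at most one point of $B$, which proves the claim. So \eqref{acc} implies $s_{\hat\beta}\ge2N$. As the loss is $1$-Lipschitz, for $a_n\ge2$ and large $n$,
\[
n\big(\GIC(\hat\beta)-\GIC(0)\big)\ge4N-2(|A_1|+N/10)>0 .
\]
This proves a).

\textbf{Step 4.} \emph{The solution $\beta^\dagger$ has no active proxy of type I.} Now $\mu\in[1/16,1/8]$, and every basis function has $|g|\le\mu$. In particular $|r_{i_0}|\le\mu$. Suppose that a proxy of type I is active, so that $M_{\rm I}=\mu$. By \eqref{half}, $\mu-M\le(\mu+1/2)/10$. This implies $M>0$ and
\[
\tfrac3{20}|r_o|\le\mu-M\le\tfrac1{16}.
\]
Hence $|f_{\beta^\dagger}(o)|\ge\log(7/5)>0.3$, and the proxy coefficients have $\ell_1$ norm greater than $2$.

An active proxy $V_z+u$ whose coefficient has sign $\varsigma$ must satisfy $\varsigma g(V_z)=M$. Otherwise one of $V_{z^*}\pm u$, with $z^*$ attaining $M$, would have $|g|>\mu$. Since $M>0$, one of the following cases occurs.
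\begin{itemize}
\item If $g(1_{A_1}+1_{A_2})\ne0$, all active proxies have the same $\varsigma$, so $|f_{\beta^\dagger}|>2$ on $A_2$.
\item If $g(1_{K_l})\ne0$, all active proxies have the same $\varsigma z_l$, so $|f_{\beta^\dagger}|>2$ on $K_l$.
\end{itemize}
On the set in question the fitted probability is constant and lies outside $[0.12,0.88]$. The sum of the residuals over it is therefore at least $0.3\lfloor N/d\rfloor$ in absolute value. But $|g(1_{K_l})|\le M\le\mu$ and $|g(1_{A_2})|\le M+2|g(\psi_1)|\le3\mu$. This is a contradiction for large $n$. Consequently $s_{\beta^\dagger}\le1+N+2^{d+1}<2N$.

\textbf{Step 5.} Compare the Lasso objective at $\beta^\dagger$ with its value at the fit $2\psi_1+\log(7)\sum_{i\in D}\eta_ie_i$. For large $n$,
\[
L(f_{\beta^\dagger})\le L(f^0)-N\big(\log2-\log\tfrac87-\tfrac18\log7\big)+\tfrac14\le L(f^0)-0.3N .
\]
On the other hand, \eqref{acc} gives $L(\hat f)\ge L(f^0)-N/10$. With Steps 3 and 4, this proves b).
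\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
Keep $d$ as above. Now let $A_1,A_2,K_1,\dots,K_d$ be single points and let $B$ be a set of $n^3$ further points. Give mass $1/4$ to each of $A_1$, $A_2$, $\bigcup_lK_l$ and $B$, uniformly within each set. The basis consists of $\psi_1=\frac121_{A_1}$ and the proxies $V_z\pm1_{\{x\}}$ for $x\in B$. Then $p\le n^4$ for large $n$, and $\|f_\delta\|^2\ge\delta_1^2/32$.

With probability tending to one, at least $n/5$ observations fall in $B$, all at distinct points, and \eqref{cube} holds with sums over the observations in each set. We work on this event.

If a proxy at an unobserved point is active, then $|g(V_z)|\ge\mu$ for some $z$. Since the residuals are non-zero, a proxy at an observed point then has $|g|>\mu$ and is active too. If a proxy at an observed point is active, Step 3 of the previous proof, applied to the observed points of $B$, gives at least $n/5$ active proxies. If no proxy is active, then $\hat\beta_1\le0$, since otherwise \eqref{cube} would give $M>2\mu$.

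Hence every solution with $s_{\hat\beta}<n/5$ has $\hat f\le0$ on $A_1$, where $f^0=1$, and so $\Xi(\hat f)\ge c$. Finally, $a_ns_{\check\beta}/n\le\GIC(0)=2\log2<7/5$, which gives $s_{\check\beta}<n/5$.
\end{proof}

\end{document}
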